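# On Consistent Selection among Semialgebraic Characterizations of Spectral Density Matrices by Cross Validated Log Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matsuda, Yajima and Tong showed that the Cross Validated Log Likelihood (CVLL) criterion can select among smooth constraints on the spectral density matrix of a Gaussian time series. We study arbitrary closed semialgebraic constraints, fitted by maximum likelihood at each frequency. They may be singular, unidentified or tangent to one another. The series has fixed dimension $r\ge2$, a positive definite spectrum, a moment of order above two and geometrically decaying dependence. Consider bandwidths with $m/\log n\to\infty$ and $m=O(n^b)$ for some $b<1$. We prove that the CVLL consistently selects a minimal true constraint, for every such series and every finite family containing a true constraint, if and only if $\log m/\log n\to0$. The key is an extension of Akaike's relation. For two nested true constraints that differ near the spectrum, the larger one loses out of sample asymptotically $2\kappa-1$ times what it gains in sample, where $\kappa\ge1$ is a rational contact exponent. An application is consistent selection of the number of dynamic factors without identifiability conditions.

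**Key Words.** multivariate time series; cross validation; singular model; semialgebraic set; tangent cone; dynamic factor model; consistency.

## 1 Introduction

Consider a stationary series $\{X_t\}$ in $\mathbb R^r$ with spectral density matrix $f(\lambda)$. Many structural hypotheses about it have the form

$$f(\lambda)\in M\quad\text{for all }\lambda\in[0,\pi],\tag{1}$$

where $M$ is a set of matrices described by polynomial equations and inequalities. Partial correlation graphs, factor structures, graphs with hidden series and sign restrictions are all of this kind.

Matsuda, Yajima and Tong (2006), hereafter MYT, call such hypotheses *characterizations*. They compare them by the CVLL, which Hurvich (1985) and Beltrão and Bloomfield (1987) had used for bandwidth choice. For Gaussian series and bandwidths of order $n^\beta$, $1/2<\beta<2/3$, they prove that it selects the correct graph. This contrasts with parametric leave-one-out cross validation, which overfits (Shao, 1993).

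The criterion needs no count of parameters. This should matter most for singular characterizations, where no count is available. The theory of MYT, however, requires a fitting map with three continuous derivatives. In an overfitted factor model the maximum likelihood fit need not even be continuous. We therefore ask whether the CVLL prefers the smaller of two true characterizations *whatever their geometry*.

For singular parametric models the first order theory is known. Likelihood ratios are governed by tangent cones (Chernoff, 1954; Drton, 2009), and so is the bias of Akaike's (1974) criterion (Mitchell, Allman and Rhodes, 2022). Watanabe (2009) shows that the leading training and generalization errors of maximum likelihood are equal and opposite. These results do not separate models with the same tangent cone, a situation which Evans (2020) shows to be common in graphical modelling. Nor is it clear that the smaller model predicts better. Al-Ghattas (2026) shows that tightening a true convex constraint can increase the risk when the noise is large, although the leading small-noise term is monotone. General consistency theorems for cross validation, such as that of Yang (2007), assume that one candidate is asymptotically better.

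We prove three main results.

1. For an analytic, positive definite spectrum, the smaller of two nested true semialgebraic characterizations eventually has strictly smaller integrated Wishart risk, unless the two coincide near the spectrum. This holds at every order of contact (Theorem 1).
2. For series with geometrically decaying dependence and more than two moments, the CVLL detects this difference when $\log n\ll m=n^{o(1)}$ (Theorem 2).
3. For $r\ge2$, every bandwidth of polynomial size $n^\beta$, $0<\beta<1$, fails for some pair of characterizations, even with Gaussian white noise (Theorem 3).

We also extend the expansion of MYT to singular characterizations, for Gaussian series and a range of bandwidths that includes theirs (Theorem 4).

Section 2 defines the criterion and Section 3 states the results. Section 4 gives examples, and Section 5 treats dynamic factor models. Proofs and lemmas are in the Appendix.

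## 2 The CVLL criterion

Let $H$ be the real vector space of $r\times r$ Hermitian matrices. It has dimension $d=r^2$, inner product $\langle A,B\rangle=\operatorname{tr}(AB)$ and norm $|\cdot|$. Let $H_+$ be the positive definite cone, and put

$$\ell(g,S)=\log\det g+\langle g^{-1},S\rangle,\qquad \mathrm{KL}(S,g)=\ell(g,S)-\ell(S,S).$$

A *characterization* is a nonempty semialgebraic set $M\subset H_+$ which is closed in $H_+$. Semialgebraic means a finite union of sets, each defined by finitely many real polynomial equations and inequalities.

For $S\in H_+$, the minimizers of $\ell(\cdot,S)$ over $M$ form a nonempty compact set. Let $G_M(S)$ be the lexicographically smallest one, in fixed coordinates on $H$, and let $\varphi_M(S)$ be the minimum value. For graphical models, $G_M$ is the fit used by MYT.

Given $X_1,\dots,X_n$ and an even bandwidth $m=m_n$, put $\lambda_j=2\pi j/n$ and

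$$W_j=\frac1{\sqrt{2\pi n}}\sum_{t=1}^nX_te^{-it\lambda_j},\qquad I_j=W_jW_j^*,\qquad S_j=\frac1m\sum_{0<|k|\le m/2}I_{j+k}.$$

The criterion is

$$\mathrm{CVLL}(M)=\sum_{j=1}^{[n/2]}\ell\big(G_M(S_j),I_j\big).\tag{2}$$

From a finite family $\mathcal S$ of characterizations we select a minimizer $\hat M$ of (2). If there are several, we take one that is minimal among them for inclusion.

## 3 Asymptotic properties of the CVLL criterion

As in MYT, a candidate is in *Category II* if (1) holds, and in *Category I* otherwise. We use the following assumptions.

**A1** $EX_t=0$ and $E|X_t|^p<\infty$ for some $p>2$. Moreover $X_t=\Psi(\varepsilon_{t+i},\,i\in\mathbb Z)$, where $\Psi$ is measurable and $\{\varepsilon_t\}$ is strictly stationary. For some $\rho<1$, the $\beta$-mixing coefficient of $\{\varepsilon_t\}$ at lag $k$ and $\|X_0-E(X_0\mid\varepsilon_{-k},\dots,\varepsilon_k)\|_2$ are both $O(\rho^k)$.

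**A2** $f(\lambda)\in H_+$ for all $\lambda$.

**A3** $m/\log n\to\infty$, and $m=O(n^b)$ for some $b<1$.

Subject to the moment conditions, A1 covers stable vector ARMA processes with i.i.d. innovations and all stationary geometrically $\beta$-mixing series. By the covariance inequality for mixing sequences, it makes the autocovariances $\Gamma(u)$ decay geometrically. Hence $f$ is real analytic.

**Definition 1.** *Let $M_1\subset M_2$ be in Category II. They are* locally equal *if they coincide on a neighbourhood of the curve $\mathcal C=f([0,\pi])$. Otherwise $M_1$ is* locally smaller *than $M_2$.*

Let $Y=m^{-1}\sum_{k=1}^mz_kz_k^*$, where the $z_k$ are independent standard complex normal vectors in $\mathbb C^r$. Put $S_\lambda=f(\lambda)^{1/2}Yf(\lambda)^{1/2}$. For $M_1\subset M_2$ write $G_i=G_{M_i}$ and $\Delta=\varphi_{M_1}-\varphi_{M_2}\ge0$. The in-sample gain and the out-of-sample loss of the larger characterization are

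$$D_m=\frac1{2\pi}\int_0^\pi E\Delta(S_\lambda)\,d\lambda,$$

$$Q_m=\frac1{2\pi}\int_0^\pi E\big\{\mathrm{KL}(f(\lambda),G_2(S_\lambda))-\mathrm{KL}(f(\lambda),G_1(S_\lambda))\big\}\,d\lambda .$$

**Theorem 1.** *Let $f$ be real analytic and satisfy A2. Let $M_1\subset M_2$ be in Category II, with $M_1$ locally smaller. Then there are a rational $\kappa\ge1$, an integer $\nu\ge0$ and $c_*>0$ such that, as $m\to\infty$,*

$$D_m\sim c_*m^{-\kappa}(\log m)^\nu,\qquad Q_m\sim(2\kappa-1)D_m.\tag{3}$$

*In particular, $Q_m>0$ for all large $m$.*

We call $\kappa$ the *contact exponent*. Akaike's relation, that the loss equals the gain, is the case $\kappa=1$.

**Theorem 2.** *Assume A1–A3. There is $\eta>0$, depending only on $p$, such that the following hold when $m=O(n^\eta)$.*

*(i) If $M_1$ is in Category I and $M_2$ is in Category II, then*

$$\frac{\mathrm{CVLL}(M_1)-\mathrm{CVLL}(M_2)}n\ \xrightarrow{p}\ \frac1{2\pi}\int_0^\pi\min_{g\in M_1}\mathrm{KL}(f(\lambda),g)\,d\lambda>0.\tag{4}$$

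*(ii) If $M_1\subset M_2$ are in Category II, $M_1$ is locally smaller, and $m^\kappa=o(n^\eta)$, then*

$$\mathrm{CVLL}(M_2)-\mathrm{CVLL}(M_1)=(2\kappa-1)c_*\frac{n(\log m)^\nu}{m^\kappa}\{1+o_p(1)\}.$$

*(iii) If $M_1\subset M_2$ are in Category II and locally equal, then $P(\mathrm{CVLL}(M_1)=\mathrm{CVLL}(M_2))\to1$.*

Since $\mathcal S$ is finite, these pairwise comparisons give consistency.

**Corollary 1.** *Assume A1–A3, and let Category II be nonempty. There is $\beta_0>0$, depending on the process and on $\mathcal S$, such that $m=O(n^{\beta_0})$ implies*

$$P(\hat M\text{ is a minimal member of Category II for inclusion})\to1.\tag{5}$$

*If Category II has a smallest member, it is thus selected with probability tending to one.*

No single $\beta_0$ serves all families.

**Theorem 3.** *Let $r\ge2$, assume A3, and suppose that $\limsup\log m/\log n>0$. Let the $X_t$ be independent $N(0,2\pi\,\mathrm{Id})$. Then there are compact characterizations $M_1\subset M_2$ in Category II, with $M_1$ locally smaller, such that along a subsequence*

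$$P(\mathrm{CVLL}(M_2)<\mathrm{CVLL}(M_1))\to\tfrac12.$$

Corollary 1 and Theorem 3 together answer our question.

**Corollary 2.** *Let $r\ge2$ and assume A3. Then (5) holds for every process satisfying A1–A2, and every finite family with nonempty Category II, if and only if*

$$\log m/\log n\to0.$$

For example, $m=2\lceil(\log n)^2\rceil$ works for every such process and family.

Larger bandwidths remain valid when the candidates differ at first order. The tangent cone of a set $A$ at $a$ consists of all limits of $(a_i-a)/t_i$ with $a_i\in A$ and $t_i\downarrow0$.

**Definition 2.** *For $M$ in Category II, let $T_\lambda(M)$ be the tangent cone of $f(\lambda)^{-1/2}Mf(\lambda)^{-1/2}$ at $\mathrm{Id}$. With $Z$ standard normal on $H$, put*

$$\delta(T)=E\{|Z|^2-\operatorname{dist}^2(Z,T)\},\qquad \mathrm{AMISE}(M)=\frac1{2\pi}\int_0^\pi\delta(T_\lambda(M))\,d\lambda.$$

For convex cones, $\delta$ is the statistical dimension of Amelunxen *et al.* (2014). We keep MYT's name for the resulting complexity term.

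**Theorem 4.** *Let $\{X_t\}$ be a stationary Gaussian series with mean zero and twice continuously differentiable $f$. Assume A2, and A3 with $b<2/3$. Then (4) holds, and for every $M$ in Category II,*

$$\mathrm{CVLL}(M)=\sum_{j=1}^{[n/2]}\ell(f(\lambda_j),I_j)+\frac n{2m}\mathrm{AMISE}(M)+o_p\Big(\frac nm\Big).$$

The function $\delta$ is strictly increasing on closed cones, which gives the following.

**Corollary 3.** *Under the conditions of Theorem 4, let $M_1\subset M_2$ be in Category II. If $T_\lambda(M_1)\ne T_\lambda(M_2)$ on a set of positive measure, then $P(\mathrm{CVLL}(M_1)<\mathrm{CVLL}(M_2))\to1$.*

**Remark.** Theorem 1 is false for general compact sets. Take $r=1$, $f\equiv1$ and $M_2=[1/2,2]$. Form $M_1$ by deleting the intervals $(1+s_i,1+2s_i)$, where $s_i=2^{-i!}$ and $i\ge2$. Then $\Delta$ vanishes outside these intervals. Apply Lemma 2 of the Appendix with $m=1/s_i$. The intervals of index at least $i$ give a negative term of exact order $m^{-5/2}$. The others give $O(m\exp(-cm^{1-2/i}))$. Thus $Q_m<0$ infinitely often.

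## 4 Examples of characterizations

**Example 1.** (smooth constraints) Suppose that $M$ is a manifold of real dimension $k$ near $\mathcal C$. Then $\mathrm{AMISE}(M)=k/2$. For a partial correlation graph (Dahlhaus, 2000) with $e$ missing edges, this is MYT's value $(r^2-2e)/2$. Corollary 1 extends their graph consistency, at smaller bandwidths, to the nonlinear and non-Gaussian series of A1.

**Example 2.** (marginal or conditional orthogonality) Let $r=3$ and

$$M_1=\{g_{12}=0\},\qquad M_2=M_1\cup\{(g^{-1})_{12}=0\}.$$

The first set corresponds to the directed graph $1\to3\leftarrow2$. The second allows every orientation of the path $1-3-2$. If $f$ is diagonal, the two sets have the same tangent cones, so Theorem 4 cannot separate them.

Let $\rho_{ab}$ and $\rho_{12\cdot3}$ be the complex coherencies and the partial coherency computed from $S$. Then

$$\Delta=\Big[\log\frac{1-|\rho_{12\cdot3}|^2}{1-|\rho_{12}|^2}\Big]_+=2\big[\operatorname{Re}(\bar\rho_{12}\rho_{13}\rho_{32})\big]_++O\big(\max_{a\ne b}|\rho_{ab}|^4\big).$$

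The three variables $\sqrt m\rho_{ab}$, $a<b$, tend to independent standard complex normals. Their mean modulus is $\sqrt\pi/2$, and $E[\cos\theta]_+=1/\pi$ for a uniform angle. Hence $D_m\sim(\sqrt\pi/8)m^{-3/2}$ and $\kappa=3/2$. The larger characterization loses *twice* what it gains. Under the conditions of Theorem 2(ii),

$$\mathrm{CVLL}(M_2)-\mathrm{CVLL}(M_1)=\frac{\sqrt\pi}4\,\frac n{m^{3/2}}\{1+o_p(1)\}.$$

**Example 3.** (a sign restriction) Let $M_1=\{\operatorname{Re}g_{12}\ge0\}$ and $M_2=H_+$. Suppose that $\operatorname{Re}f_{12}(\lambda)=a(1+\cos\lambda)$ with $a>0$, so that the restriction binds only at $\pi$. Near $\mathcal C$, $\Delta(S)$ is comparable to $[-\operatorname{Re}S_{12}]_+^2$. The volume (7) below is then of exact order $t^{d/2+5/4}$, so $\kappa=5/4$. The CVLL thus detects the benefit of a restriction that binds at a single frequency.

**Example 4.** (graphs with hidden series) For a graph and an integer $k$, consider the matrices $g$ with $g^{-1}=A-B$. Here $A$ vanishes at the missing edges, and $B\ge0$ has rank at most $k$. This is the spectral form of the model of Chandrasekaran, Parrilo and Willsky (2012). Its closure in $H_+$ is semialgebraic by the Tarski–Seidenberg theorem. Corollary 1 applies to the family of all these sets, whether or not $A$ and $B$ are identified.

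## 5 Application to dynamic factor models

In the exact dynamic factor model of Geweke (1977) with $k$ factors, $f(\lambda)$ lies in

$$M_k=\{\Lambda\Lambda^*+\Psi:\ \Lambda\in\mathbb C^{r\times k},\ \Psi\ge0\text{ diagonal}\}\cap H_+ .$$

These are characterizations, and $M_0\subset\dots\subset M_r=H_+$. Let $k_0$ be the least $k$ for which $M_k$ is in Category II. Let $\hat k$ be the least minimizer of $\mathrm{CVLL}(M_k)$.

Criteria such as that of Hallin and Liška (2007) concern approximate factor models and let $r$ diverge. Here $r$ is fixed.

**Corollary 4.** *$P(\hat k=k_0)\to1$ in each of the following cases:*

1. *A1–A3 hold and $\log m/\log n\to0$;*
2. *the conditions of Theorem 4 hold and $(r-k_0)^2>r$.*

The loadings may lose rank, idiosyncratic spectra may vanish, and the decomposition need not be unique.

## Discussion

At subpolynomial bandwidths, the CVLL prefers the smaller true structure without any penalty and without knowledge of the singularities. The reason is that the in-sample gain is regularly varying in $m$, and this fixes the sign of the out-of-sample difference. Theorem 3 shows what goes wrong at polynomial bandwidths: the difference keeps its sign but can be smaller than the noise of the criterion.

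Our results hold for a fixed process and a deterministic bandwidth, and they use global likelihood maximizers. We have not treated characterizations with an estimated parameter common to all frequencies, such as MYT's separable correlations. We have not optimized $\eta$, and we make no claim about finite samples. The largest admissible bandwidth for a given pair remains to be found.

## APPENDIX

### Proofs

The letters $C$ and $c$ denote positive constants not depending on $n$, $m$ or the frequency. Write $f_j=f(\lambda_j)$. Call $j$ *interior* if $m/2<j<(n-m)/2$. Only $O(m)$ indices in (2) are not interior.

Put $K(Y)=\mathrm{KL}(Y,\mathrm{Id})$. The complex Wishart density of $Y$ on $H_+$ is

$$p_m(Y)=a_m(\det Y)^{-r}e^{-mK(Y)},\qquad a_m\sim(m/2\pi)^{d/2}.\tag{6}$$

Its extension by zero is twice continuously differentiable on $H$ when $m\ge r+3$. We use three standard facts:

- $\sqrt m(Y-\mathrm{Id})$ converges in law to $Z$.
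- $P(|Y-\mathrm{Id}|>x)\le C\exp\{-cm\min(x,x^2)\}$.
- Both $Y-\mathrm{Id}$ and $Y^{-1}-\mathrm{Id}$ are $O(m^{-1/2})$ in every $L^q$ as $m\to\infty$.

**Proof of Theorem 1.** By Lemma 1(i) we may take $M_1$ and $M_2$ compact. Put $\Delta_\lambda(Y)=\Delta(f(\lambda)^{1/2}Yf(\lambda)^{1/2})$ and

$$V(t)=\frac1{2\pi}\int_0^\pi\int_{K(Y)\le t}\Delta_\lambda(Y)(\det Y)^{-r}\,dY\,d\lambda.\tag{7}$$

Since $f(\lambda)\in M_1$, we have $0\le\Delta_\lambda\le K$. Hence $V(t)=O(t^{1+d/2})$ as $t\downarrow0$. There are points of $M_2\setminus M_1$ arbitrarily close to $\mathcal C$, and the continuous function $\Delta$ is positive at each of them. Hence $V(t)>0$ for every $t>0$.

We use the following theorem of Comte, Lion and Rolin (2000); see also Cluckers and Miller (2011, Theorem 1.3). If $F(t,y)$ is globally subanalytic and integrable in $y$ for each $t$, then $\int F(t,y)\,dy$ is a polynomial in globally subanalytic functions of $t$ and logarithms of positive such functions.

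Globally subanalytic means definable from polynomials and analytic functions restricted to compact boxes. For bounded $t$, the variables in (7) range over a compact set on which $f^{1/2}$ and $K$ are analytic. Each $\varphi_{M_i}$ is the minimum of an analytic function over a compact semialgebraic set. So the theorem applies to $V$.

A globally subanalytic function of one variable has a convergent Puiseux expansion at $0+$. Thus, for small $t$, $V(t)$ is a polynomial in $\log t$ whose coefficients are convergent Puiseux series. As $V>0$,

$$V(t)\sim c_0t^a(\log1/t)^\nu$$

with $c_0>0$, $\nu\ge0$ an integer, and $a\ge1+d/2$ rational. Put $\kappa=a-d/2$.

We pass from volumes to Laplace integrals, as in singular learning theory (Watanabe, 2009). We have $\int_0^ts\,dV(s)\sim\frac a{a+1}tV(t)$. The Abelian theorem for Laplace transforms gives

$$\int e^{-mt}dV\sim c_0\Gamma(a+1)m^{-a}(\log m)^\nu,\qquad \int mt\,e^{-mt}dV\sim a\int e^{-mt}dV,\tag{8}$$

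where $\Gamma(a+1)$ denotes the gamma function. By (6), $D_m=a_m\int e^{-mt}dV$. This proves the first part of (3).

By Lemma 2, with $J(Y)=\operatorname{tr}Y+\operatorname{tr}Y^{-1}-2r$,

$$Q_m=\frac1{2\pi}\int_0^\pi E\big[\Delta_\lambda(Y)\{mJ(Y)-r\operatorname{tr}Y^{-1}-1\}\big]\,d\lambda.$$

Fix $\epsilon>0$. On a small neighbourhood of $\mathrm{Id}$ we have $|J-2K|\le\epsilon K$ and $|r\operatorname{tr}Y^{-1}-d|\le\epsilon$. Its complement contributes $O(e^{-cm})=o(D_m)$, by the Cauchy–Schwarz inequality. Hence (8) gives

$$\limsup|Q_m/D_m-(2a-d-1)|\le(a+1)\epsilon.$$

Since $2a-d-1=2\kappa-1$, the proof is complete. ∎

**Proof of Theorem 2.** By Lemmas 5(i) and 1(i), we may take the candidates compact. Part (iii) follows from Lemmas 5(i) and 1(iii).

For (ii), Lemma 5(ii) gives

$$\mathrm{CVLL}(M_2)-\mathrm{CVLL}(M_1)=nQ_m+O_p(n^{1-\eta}),$$

and Theorem 1 applies.

For (i), compactness gives

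$$0\le\ell(G_M(S),F)-\varphi_M(F)\le C|S-F|.\tag{9}$$

So $\mathrm{CVLL}(M)/n$ tends in probability to $(2\pi)^{-1}\int_0^\pi\varphi_M(f(\lambda))\,d\lambda$, which yields the limit in (4). The integrand in (4) is continuous, nonnegative and somewhere positive. ∎

**Proof of Theorem 3.** *Construction.* Pass to a subsequence on which $\log m/\log n\to\beta\in(0,1)$. Choose a rational $q$ with

$$\max(\beta,1/2)<\beta(q-1)/2<1,$$

and put $w=m^{-q/2}$ and $\epsilon=m^{1/2}w$. Each of $m\epsilon$, $(n\epsilon)^{-1}$ and $n\epsilon^3$ then tends to zero at a polynomial rate. Let

$$M_2=\{\operatorname{diag}(1+x,1+y,1,\dots,1):|x|,|y|\le1/2\},$$

and let $M_1$ be the subset where $|x|\ge|y|^q$. Both contain $f\equiv\mathrm{Id}$, and $M_1$ is locally smaller.

Write $\lesssim$ for inequality up to a constant times a power of $\log n$. Put $L=(\log n)^2$, $x_j=(S_j)_{11}-1$, $y_j=(S_j)_{22}-1$, and

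$$t_j=\ell(G_2(S_j),I_j)-\ell(G_1(S_j),I_j).$$

Define the events

$$A_j=\{|S_j-\mathrm{Id}|\le Lm^{-1/2},\ |I_j|\le L\},\qquad B_j=\{|x_j|\le L^qw\}.$$

The probability of $A_j^c$ is smaller than every power of $1/n$.

On $A_j$, the fit $G_2(S_j)$ has coordinates $(x_j,y_j)$. The excess loss at any other point of $M_2$ is comparable to its squared distance from $G_2(S_j)$. The two fits agree unless $|x_j|<|y_j|^q$, and in that case we can compare with the point $(|y_j|^q,y_j)$ of $M_1$. Therefore, on $A_j$,

$$|t_j|\lesssim w1_{B_j},\qquad\Delta(S_j)\lesssim w^21_{B_j}.\tag{10}$$

Put $u_j=t_j1_{A_j}/w$. It suffices to prove that $P(\sum u_j<0)\to1/2$.

*Probabilities of the $B_j$.* The diagonal entries of the $I_k$, $0<k<n/2$, are independent standard exponentials. A sum of $k$ of them has density at most $Ck^{-1/2}$. Every $x_j$ contains at least $m/5$ of them with a common weight, $1/m$ or $2/m$. Hence $P(B_j)\lesssim\epsilon$. Since $m\epsilon$ is polynomially small, all noninterior $u_j$ vanish with probability tending to one. We discard them.

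The interior $u_j$ are stationary and $m$-dependent. If $0<|j-l|\le m$, then $x_l$ contains at least $|j-l|/2$ exponentials absent from $x_j$. Conditioning on the others gives

$$P(B_j\cap B_l)\lesssim\epsilon^2(m/|j-l|)^{1/2},\qquad\sum_{l:\,0<|l-j|\le m}P(B_j\cap B_l)\lesssim m\epsilon^2.\tag{11}$$

*Mean and variance.* Since $I_j$ is independent of $S_j$, Lemma 2 evaluates $Et_j$. With (10), it gives $|Eu_j|\lesssim w\epsilon$.

The event $\{m^{-1/2}\le y_j\le2m^{-1/2},\ |x_j|\le w/4\}$ has probability at least $c\epsilon$, by the local limit theorem for the gamma law. On it, $(x_j,y_j)$ is at distance at least $w/4$ from $M_1$ for large $n$. Also

$$\operatorname{var}(t_j\mid S_j)=|G_2(S_j)^{-1}-G_1(S_j)^{-1}|^2.$$

Hence $v:=\operatorname{var}u_j\ge c\epsilon$.

By (10) and (11), $\sum_{l\ne j}|\operatorname{cov}(u_j,u_l)|\lesssim m\epsilon^2$, and so this sum is $o(v)$. Thus the sum over any $k$ interior indices has variance $kv\{1+o(1)\}$, uniformly. In particular, $\sigma^2:=\operatorname{var}\sum u_j\ge cn\epsilon$, and

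$$\Big|E\sum u_j\Big|\Big/\sigma\lesssim w(n\epsilon)^{1/2}\le(n\epsilon^3)^{1/2}.$$

The mean is therefore negligible.

*Normal limit.* Divide the indices into alternating blocks of lengths $m\lceil\log n\rceil$ and $m$. The short blocks together have variance $o(\sigma^2)$. The sums over the long blocks are independent.

Let $U$ be such a sum, and let $N$ be the number of events $B_j$ that occur in its block. Then $|U-EU|\lesssim N+1$. If $N\le1$, this is $o(\sigma)$. By (11) and independence at lags above $m$,

$$E\{(U-EU)^2;N\ge2\}\lesssim EN(N-1)\lesssim m^2\epsilon^2.$$

The total over the blocks is $\lesssim nm\epsilon^2$, hence $o(\sigma^2)$. Lindeberg's condition holds, and $\sum u_j/\sigma$ converges in law to $N(0,1)$. ∎

**Proof of Theorem 4.** *Reduction to independent ordinates.* The likelihood ratio $R$ of $\bigotimes N(0,s_i)$ to $\bigotimes N(0,1)$ satisfies, under the latter law,

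$$ER^\alpha=\prod_is_i^{(1-\alpha)/2}\{\alpha+(1-\alpha)s_i\}^{-1/2}=\exp\Big\{O\Big(\sum_i(s_i-1)^2\Big)\Big\},\tag{12}$$

provided that the $s_i$ and the terms in braces stay in a compact subset of $(0,\infty)$.

Compare the covariance matrix of the sample with the block circulant matrix having blocks $\sum_k\Gamma(s-t+kn)$. The eigenvalues of both are bounded away from zero and infinity. Since $\Gamma(u)=O(u^{-2})$, their difference has bounded Frobenius norm. So (12) is bounded for some $\alpha>1$, and the true law is contiguous to the circulant law (compare Choudhuri, Ghosal and Roy, 2004).

We may therefore assume that the $W_j$, $0\le j\le n/2$, are independent normal with covariances $f_j$. Bernstein's inequality then gives $\max_j|S_j-f_j|\to0$ in probability. By Lemma 1(i), we may take $M$ compact. Write $G=G_M$ and $\xi_j=I_j-f_j$.

The interior variables $\langle G(S_j)^{-1},\xi_j\rangle$ are centred and $m$-dependent, with bounded variance. Their sum is $o_p(n)$. Together with (9), this proves (4).

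Now let $M$ be in Category II, and put $K_j=G(S_j)^{-1}-f_j^{-1}$. By Lemma 1(ii), $K_j=O(m^{-1/2})$ in every $L^q$. We have

$$\ell(G(S_j),I_j)-\ell(f_j,I_j)=\mathrm{KL}(f_j,G(S_j))+\langle K_j,\xi_j\rangle.\tag{13}$$

The noninterior indices contribute $O_p(m^{1/2})=o_p(n/m)$.

Let $j$ be interior and $|\lambda-\lambda_j|\le2\pi/n$. Over the window of $j$ we have $\sum_k|f_k-f(\lambda)|^2=O(m^3/n^2)\to0$. Consider the likelihood ratio of this window with respect to i.i.d. complex normals with covariance $f(\lambda)$. By (12), it tends to one in $L^2$ and is eventually bounded in each $L^\alpha$, uniformly in $j$ and $\lambda$.

*The first term of (13).* Its sum has variance $O(n/m)$, by $m$-dependence. By the preceding paragraph, its mean is

$$\frac n{2\pi m}\int_0^\pi b_m(\lambda)\,d\lambda+o(n/m),\qquad b_m(\lambda)=mE\,\mathrm{KL}(f(\lambda),G(S_\lambda))\le C.$$

Apply Lemma 2 to the pair $\{f(\lambda)\}\subset M$. Semialgebraic sets are Chernoff regular, that is, their dilations about any of their points converge to the tangent cone (Drton, 2009). Hence $m\Delta(S_\lambda)$ converges in law, jointly with $\sqrt m(Y-\mathrm{Id})$, to $\chi(Z)/2$, where

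$$\chi(Z)=|Z|^2-\operatorname{dist}^2(Z,T_\lambda(M)).$$

The Wishart moment bounds give uniform integrability. Since $\chi$ is homogeneous of degree two, $E\{\chi(Z)|Z|^2\}=(d+2)E\chi(Z)$. Therefore

$$b_m(\lambda)\to\tfrac12E\{\chi(Z)(|Z|^2-d-1)\}=\tfrac12\delta(T_\lambda(M)).$$

Bounded convergence now gives the term $n\,\mathrm{AMISE}(M)/(2m)$.

*The second term of (13).* Let $K_j^{(l)}$ be $K_j$ with $I_l$ replaced by $f_l$. For $j\ne l$, independence and $E\xi_j=E\xi_l=0$ give

$$E\langle K_j,\xi_j\rangle\langle K_l,\xi_l\rangle=E\langle K_j-K_j^{(l)},\xi_j\rangle\langle K_l-K_l^{(j)},\xi_l\rangle.$$

This vanishes if $|j-l|>m/2$. With $U_{jl}=|K_j-K_j^{(l)}|$, we obtain

$$E\Big(\sum_j\langle K_j,\xi_j\rangle\Big)^2\le Cn/m+Cnm\max_{j,l}EU_{jl}^2.\tag{14}$$

Take $h=m^{-1+\epsilon}$ with $\epsilon$ small, and first let the window be i.i.d. with covariance $f_j$. Outside an event of probability smaller than every power of $1/m$, Lemmas 1(ii) and 3(i) give

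$$U_{jl}\le C\min\{m^{-1/2+\epsilon},\omega_h(S_j)\}.$$

For $s>1$, Lemma 3(ii) then gives $EU_{jl}^{2s}=O(m^{-s-1/2+2s\epsilon})$.

Return to the actual law of the window by Hölder's inequality, with $s$ close to one. This gives $EU_{jl}^2=O(m^{-3/2+\epsilon'})$ for any $\epsilon'>0$. Since $b<2/3$, (14) is $o(n^2/m^2)$. ∎

**Proof of Corollary 4.** The first case follows from Theorem 2. For the second, by (4) and Corollary 3, it suffices to show that the tangent cones $T$ of $M_{k_0}$ and $T'$ of $M_{k_0+1}$ at $f(\lambda)$ always differ.

We have $T+vv^*\subset T'$ for every $v\in\mathbb C^r$. If $T=T'$, iteration shows that $T$ contains all positive semidefinite matrices, so $\dim T=r^2$. But the tangent cone of a semialgebraic set has dimension at most that of the set, and

$$\dim M_{k_0}\le r+2rk_0-k_0^2<r^2.\qquad∎$$

### Lemmas

**Lemma 1.** *(i) Let $U\subset H_+$ be a compact neighbourhood of $\mathcal C$. For large $L$, intersecting finitely many characterizations with $\{L^{-1}\mathrm{Id}\le g\le L\,\mathrm{Id}\}$ leaves their fits on $U$ unchanged. It preserves categories, inclusions and the relations of Definition 1. For nested pairs in Category II, it changes $D_m$ and $Q_m$ by $O(e^{-cm})$.*

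*(ii) If $M\subset H_+$ is compact, then $G_M$ and $\varphi_M$ are defined on all of $H$. The function $\varphi_M$ is concave and Lipschitz, with supergradient $G_M(S)^{-1}$ at $S$. For $F\in M$,*

$$|G_M(S)-F|\le C|S-F|,\qquad0\le\ell(F,S)-\varphi_M(S)\le C|S-F|^2.$$

*(iii) Locally equal characterizations have the same fit on a neighbourhood of $\mathcal C$.*

**Proof of Lemma 1.** Write $G=G_M(S)$.

(i) For any $g_0\in M$, the eigenvalues $x_i$ of $G^{-1}S$ satisfy

$$\sum_i(x_i-\log x_i-1)\le\mathrm{KL}(S,g_0).$$

The same holds for every minimizer, so for $S\in U$ all minimizers lie in one compact subset of $H_+$. The inequality also gives

$$|\ell(G,S)|+|\ell(G,f(\lambda))|\le C(1+|S|+|S^{-1}|)^2$$

on $H_+$. Since $P(S_\lambda\notin U)=O(e^{-cm})$, the Cauchy–Schwarz inequality gives the last claim.

(ii) The function $\varphi_M$ is a minimum of affine functions with bounded slopes $g^{-1}$. Moreover

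$$0\le\ell(F,S)-\varphi_M(S)=\langle F^{-1}-G^{-1},S-F\rangle-\mathrm{KL}(F,G),$$

and $\mathrm{KL}(F,G)\ge c|F-G|^2$ on $M\times M$. Both bounds follow.

(iii) Every minimizer $g$ satisfies $\mathrm{KL}(S,g)\le\mathrm{KL}(S,f(\lambda))$. If $S$ is close to $f(\lambda)$, all minimizers thus lie where the two sets coincide. ∎

The next identity is an integration by parts of the Stein–Haff type (Haff, 1979).

**Lemma 2.** *Let $M_1\subset M_2$ be nonempty compact subsets of $H_+$. Let $F\in H_+$, $S=F^{1/2}YF^{1/2}$ and $m\ge r+3$. Then*

$$E\{\ell(G_2(S),F)-\ell(G_1(S),F)\}=E\big[\Delta(S)\{mJ(Y)-r\operatorname{tr}Y^{-1}-1\}\big],$$

*where $J(Y)=\operatorname{tr}Y+\operatorname{tr}Y^{-1}-2r$.*

**Proof of Lemma 2.** By Lemma 1(ii), almost everywhere,

$$\ell(G_i(S),F)=\varphi_{M_i}(S)+\langle\nabla\varphi_{M_i}(S),F-S\rangle.$$

Put $\tilde\Delta(Y)=\Delta(S)$. The left side of the identity is then $E\{\langle\nabla\tilde\Delta(Y),Y-\mathrm{Id}\rangle-\tilde\Delta(Y)\}$.

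The function $\tilde\Delta$ is Lipschitz, and $p_m$ and its gradient are continuous on $H$ and decay exponentially. So we may integrate by parts without boundary terms. Since $\nabla\log p_m=(m-r)Y^{-1}-m\,\mathrm{Id}$,

$$-\frac{\operatorname{div}\{(Y-\mathrm{Id})p_m\}}{p_m}=-d-\langle Y-\mathrm{Id},\nabla\log p_m\rangle=mJ(Y)-r\operatorname{tr}Y^{-1}.\qquad∎$$

The following lemma takes the place of differentiability of the fit.

**Lemma 3.** *Let $M$ be compact, and write $G=G_M$ and $\varphi=\varphi_M$. With $e$ running over an orthonormal basis of $H$, put*

$$\omega_h(S)=h^{-1}\sum_e\{2\varphi(S)-\varphi(S+he)-\varphi(S-he)\}.$$

*(i) If $|S'-S|\le h/(2r)$, then $|G(S')^{-1}-G(S)^{-1}|\le2r\,\omega_h(S)$.*

*(ii) For large $m$ and $h\le1$, $E\omega_h(S_\lambda)\le Cmh$. If $f(\lambda)\in M$ and $h\le m^{-1/2}$, then $E\omega_h(S_\lambda)\le Ch$.*

**Proof of Lemma 3.** (i) The function

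$$\psi(B)=\varphi(S)+\langle G(S)^{-1},B\rangle-\varphi(S+B)$$

is convex and nonnegative, and $\psi(\pm he)\le h\omega_h(S)$. The convex hull of the points $\pm he$ contains the ball of radius $h/r$. So $\psi\le h\omega_h(S)$ on that ball.

The matrix $v=G(S)^{-1}-G(S')^{-1}$ is a subgradient of $\psi$ at $S'-S$. Moving a distance $h/(2r)$ from that point in the direction of $v$ gives $h|v|/(2r)\le h\omega_h(S)$.

(ii) Let $p$ be the density of $S_\lambda$. By (6),

$$|\partial_e^2p/p|\le C(m^2|Y^{-1}-\mathrm{Id}|^2+m|Y^{-1}|^2),$$

which is $O(m)$ in $L^2$. For any affine function $A$, differentiating the density gives

$$\Big|\frac{d^2}{ds^2}E\varphi(S_\lambda+se)\Big|\le Cm\,\|(\varphi-A)(S_\lambda+se)\|_2.$$

The choice $A=0$ gives the first bound. For the second, take $A=\ell(f(\lambda),\cdot)$. By Lemma 1(ii), the norm is then $O(m^{-1}+s^2)$. ∎

**Lemma 4.** *Assume A1. There are $\zeta\in(0,1/2)$, depending only on $p$, and events $\Omega_n$ with $P(\Omega_n^c)=O(n^{-\zeta})$, with the following property. Let $m=O(n^\zeta)$, and let $\mathcal J$ be a set of at most $2m+2$ integers in $[0,n/2]$. On an extension of the probability space there are independent centred normal vectors $Z_j$, $j\in\mathcal J$, such that*

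$$P\Big(\Omega_n\cap\Big\{\max_{j\in\mathcal J}|W_j-Z_j|>n^{-\zeta}\Big\}\Big)=O(n^{-2}),$$

*uniformly in $\mathcal J$. The vector $Z_j$ has covariance $f_j$. It is real for $j\in\{0,n/2\}$ and circular complex otherwise.*

**Proof of Lemma 4.** We use Zaitsev's (1987) coupling, in the form (1.1) of Berthet and Mason (2006). A sum of independent centred vectors in $\mathbb R^N$, each of norm at most $B$, can be coupled with a centred normal vector of the same covariance. Their distance exceeds $x$ with probability at most $CN^2\exp\{-cx/(N^2B)\}$.

In this proof, $c'$ denotes positive exponents depending only on $p$.

*Truncation.* Fix $\tau\in(1/p,1/2)$ and put $k=\lceil(\log n)^2\rceil$. Let $X_t'=E(X_t\mid\varepsilon_{t-k},\dots,\varepsilon_{t+k})$. Let $\tilde X_t$ be $X_t'1\{|X_t'|\le n^\tau\}$ minus its mean. Put

$$\Omega_n=\Big\{\max_{t\le n}|X_t'|\le n^\tau,\ \sum_{t\le n}|X_t-X_t'|\le1\Big\}.$$

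Then $P(\Omega_n^c)=O(n^{1-p\tau})$. The subtracted mean is $O(n^{-\tau(p-1)})$, and $\tau(p-1)>1/2$. So on $\Omega_n$ the Fourier transforms of $X$ and $\tilde X$ differ uniformly by $O(n^{-c'})$.

We also have $\|\tilde X_0-X_0\|_2=O(n^{-c'})$. The mixing coefficient of $\tilde X$ at lag $u>2k$ is $O(\rho^{u-2k})$. Splitting at $|u|=3k$, we find that its autocovariances satisfy

$$\sum_u|\tilde\Gamma(u)-\Gamma(u)|=O(n^{-c'}).\tag{15}$$

*Blocking.* Put $\gamma=(1/2-\tau)/2$. Divide time into alternating blocks of lengths $[n^\gamma]$ and $3k$. By Berbee's (1979) coupling lemma, the long blocks agree with independent copies outside an event of probability $O(n\rho^k)$. The same holds separately for the short blocks.

Stack the Fourier transforms indexed by $\mathcal J$ into a real vector of dimension $O(m)$. Each block contributes a vector of norm $O(m^{1/2}n^{-\gamma})$. If $\zeta\le\gamma/10$, Zaitsev's coupling puts each of the two independent block sums within $n^{-\gamma/2}$ of a normal vector, outside an event of probability $O(n^{-2})$.

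*Covariances.* For all integers $j$ and $l$,

$$\frac1{2\pi n}\sum_{s,t=1}^n\Gamma(s-t)e^{-is\lambda_j+it\lambda_l}=f_j\,1\{j\equiv l\bmod n\}+O(1/n).$$

At lag $u$, only $O(n^{1-\gamma}(|u|+k))$ pairs fail to lie in a common long block. With (15), this shows that the covariance of the long-block normal vector differs entrywise by $O(n^{-c'})$ from that required of $(Z_j)$. The covariance of the short-block vector has entries $O(n^{-c'})$.

Normal vectors with covariances $\Sigma$ and $\Sigma'$ can be coupled so that their difference is normal with mean square $|\Sigma^{1/2}-\Sigma'^{1/2}|^2$. This is at most the trace norm of $\Sigma-\Sigma'$, which here is $O(m^2n^{-c'})$. Join the couplings, apply the normal tail bound, and take $\zeta$ small enough. ∎

**Lemma 5.** *Assume A1–A3 and $m=O(n^\eta)$, where $\eta=\zeta/4$.*

*(i) $\max_j|S_j-f_j|\to0$ in probability.*

*(ii) For every compact characterization $M$,*

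$$\mathrm{CVLL}(M)=\frac n{2\pi}\int_0^\pi E\,\ell(G_M(S_\lambda),f(\lambda))\,d\lambda+O_p(n^{1-\eta}).$$

**Proof of Lemma 5.** (i) Up to conjugation, each window involves at most $m+1$ frequencies in $[0,\pi]$, each at most twice. Apply Lemma 4 to them. The normal version of $S_j$ has mean $f_j+O(m/n)$. By Bernstein's inequality, it deviates by more than a fixed amount with probability $O(e^{-cm})$. A union bound on $\Omega_n$ proves (i), since $m/\log n\to\infty$. In the same way, $\max_j|I_j|=O_p(\log n)$.

(ii) Put $L=(\log n)^2$. Let $t_j$ be the $j$th summand of (2), clipped to $[-L,L]$. With probability tending to one, clipping changes no summand. The noninterior $t_j$ contribute $O(mL)$.

Let $j$ be interior and $|\lambda-\lambda_j|\le2\pi/n$. Couple the ordinates with $|k-j|\le m/2$ by Lemma 4. Form $S_j^\circ$, $I_j^\circ$ and $t_j^\circ$ from the vectors $f(\lambda)^{1/2}f_k^{-1/2}Z_k$, which are i.i.d. complex normal with covariance $f(\lambda)$. Then

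$$Et_j^\circ=E\,\ell(G_M(S_\lambda),f(\lambda))+O(1/n).$$

Put $h=n^{-\zeta}L$. Outside an event of probability $O(n^{-\zeta})$,

$$|S_j-S_j^\circ|+|I_j-I_j^\circ|\le h/(2r),\qquad|I_j^\circ|\le L.$$

There Lemma 3(i) gives $|t_j-t_j^\circ|\le CL\,\omega_h(S_j^\circ)+Ch$. By Lemma 3(ii),

$$E|t_j-t_j^\circ|\le Cmn^{-\zeta}L^2.\tag{16}$$

Averaging over $\lambda$ and summing over $j$, we find that $E\sum t_j$ equals the stated integral term up to $O(mn^{1-\zeta}L^2)$.

If $|j-l|>m$, couple both windows at once. Then $t_j^\circ$ and $t_l^\circ$ are independent, so (16) gives $|\operatorname{cov}(t_j,t_l)|\le Cmn^{-\zeta}L^3$. Hence

$$\operatorname{var}\sum t_j\le CnmL^2+Cmn^{2-\zeta}L^3.$$

With $\eta=\zeta/4$, the bias and the standard deviation are both $O(n^{1-\eta})$. ∎
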